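# Proximal Diffusion Models Keep Rare Events Rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal diffusion models (ProxDM) replace the score in a diffusion sampler by a maximum a posteriori denoiser. We ask by how much such a sampler can inflate an event that is rare under the data density $p_0$. We assume only a finite second moment and the one-sided bound $\nabla^2\ln p_0\succeq -LI$, which every distribution satisfies after Gaussian smoothing. For the variance exploding sampler with any constant step $h$, we prove that the worst-case value of $1+\chi^2(q\,\|\,p_0)$ over long horizons is exactly $(1+Lh)^d$, where $q$ is the output law. For Euler–Maruyama with exact scores, the same worst case is infinite. The proof uses the functional Blaschke–Santaló inequality to show that only the last proximal step contributes. On a geometric grid, a number of steps independent of $d$ keeps exponentially rare events exponentially rare, while explicit linear score-based samplers can need $\Omega(d/\ln d)$ steps. The argument extends to inexact proximal maps and to both variance preserving variants of ProxDM.

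## 1 Introduction

Diffusion samplers are usually run with far fewer steps than the data have dimensions. They sometimes produce samples that the data distribution would almost never produce, such as blends of two modes (Aithal et al., 2024; Ashiq et al., 2026). Standard convergence theory says little about this regime. It bounds the total variation distance or $\mathrm{KL}(p_0\|q)$, where $p_0$ is the target and $q$ is the output law. With few steps the KL bound is a large number $D$, and it is then met by any sampler that follows $p_0$ with probability $e^{-D}$ and otherwise returns arbitrary points.

Fang et al. (2025) proposed a backward discretization of the reverse process, called ProxDM. Each step adds noise and then moves to the most likely denoised point. They report high precision with few steps, and they bound $\mathrm{KL}(p_0\|q)$ for smooth targets and small steps. Selecting a mode could affect rare events in two opposite ways. It avoids the valleys between modes, but it ranks modes by height, so it may favor a narrow peak of negligible mass. This leads to our question.

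> **By how much can a proximal diffusion model inflate a rare event?**

We answer it in $\chi^2$ divergence, with the exact constant and at every step size. Over a long horizon, the variance exploding sampler with step $h$ satisfies

$$q(A)\le (1+Lh)^{d/2}\sqrt{p_0(A)}\qquad\text{for every event }A .$$

The proximal problems may be nonconvex and their solution maps discontinuous. No bound of this form holds for the forward discretization. Our analysis also allows inexact proximal maps and needs no boundary regularity conditions, two points that Fang et al. leave open in their setting. Related work is discussed alongside the results in Section 4.

## 2 Background

**Targets.** Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$. For $L>0$, let $\mathcal P_L$ be the class of positive probability densities $p_0$ on $\mathbb R^d$ such that

$$\ln p_0+\tfrac L2\|\cdot\|^2\ \text{ is convex}\qquad\text{and}\qquad M_2:=\mathbb E_{p_0}\|X\|^2<\infty .$$

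For any law $\mu$ with a finite second moment, $\mu*\phi_\delta\in\mathcal P_{1/\delta}$, because log-Laplace transforms are convex. The class therefore covers arbitrary such data with early stopping. Write $p_t=p_0*\phi_t$.

**Proximal diffusion.** We write $\operatorname{prox}_{-\lambda\ln p}(y)$ for a global maximizer of $x\mapsto p(x)e^{-\|x-y\|^2/2\lambda}$, with ties broken in any Borel way. Fix a grid $0=t_0<\dots<t_N=T$ with steps $\gamma_k=t_k-t_{k-1}$. The variance exploding (VE) sampler of Fang et al. (2025, Appendix F), started from $X_N\sim\mathcal N(0,TI)$, iterates

$$Y_k=X_k+\sqrt{\gamma_k}\,z_k,\qquad X_{k-1}=\operatorname{prox}_{-\gamma_k\ln p_{t_{k-1}}}(Y_k),\qquad k=N,\dots,1. \tag{1}$$

The $z_k$ are independent standard Gaussians, and $q$ denotes the law of $X_0$. The Euler–Maruyama counterpart is $X_{k-1}=X_k+\gamma_k\nabla\ln p_{t_k}(X_k)+\sqrt{\gamma_k}z_k$.

**Rényi divergences.** For $\alpha>1$, let $D_\alpha(q\|p)=\frac1{\alpha-1}\ln\mathbb E_q(dq/dp)^{\alpha-1}$, and let $D_1=\mathrm{KL}$. Thus $D_2=\ln(1+\chi^2)$. These divergences are nondecreasing in $\alpha$ and satisfy data processing (van Erven and Harremoës, 2014). Hölder's inequality gives

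$$q(A)\le\big(e^{D_\alpha(q\|p)}\,p(A)\big)^{1-1/\alpha}. \tag{2}$$

**The functional Santaló inequality.** Let $F,G\ge0$ be measurable functions on $\mathbb R^d$ with $F(w)G(z)\le e^{-\langle w,z\rangle}$ for all $w,z$. If $F$ is a probability density with mean zero, then

$$\int G\le(2\pi)^d. \tag{3}$$

This is due to Ball (1986) for even $F$, to Artstein-Avidan et al. (2004) for log-concave $F$, and to Lehec (2009) in general. See Lehec (2025, Theorem 1).

## 3 From proximal steps to a supermartingale

Two functions are attached to each step: the smoothed density, which drives the true reverse process, and the optimal value of the proximal problem, which drives the sampler. The next lemma compares them.

**Lemma 1.** *Let $f$ be a bounded positive density and $\gamma>0$. Put $\bar f=f*\phi_\gamma$ and $g(y)=\sup_v f(v)e^{-\|v-y\|^2/2\gamma}$. For every $x$, with $s=\nabla\ln\bar f(x)$,*

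$$\int\frac{\bar f(x)\,e^{\langle s,\xi\rangle}}{g(x+\xi)}\,\phi_\gamma(\xi)\,d\xi\le1 .$$

*Proof.* Call the integrand $G(\xi)$. The probability density $a\mapsto f(x+a)\phi_\gamma(a)/\bar f(x)$ has mean $\gamma s$ by Tweedie's formula. Write $a=\gamma s+w$, and let $F(w)$ be the resulting centered density. Since $f(x+a)\le g(x+\xi)e^{\|a-\xi\|^2/2\gamma}$,

$$F(w)G(\xi)\le(2\pi\gamma)^{-d}\exp\Big(\frac{\|a-\xi\|^2-\|a\|^2-\|\xi\|^2}{2\gamma}+\langle s,\xi\rangle\Big)=(2\pi\gamma)^{-d}e^{-\langle w,\xi\rangle/\gamma}.$$

Apply (3) to $F$ and $z\mapsto(2\pi\gamma)^dG(\gamma z)$. ∎

To apply the lemma to (1), put $\xi_k=Y_k-X_k$ and

$$g_k(y)=\sup_v p_{t_{k-1}}(v)e^{-\|v-y\|^2/2\gamma_k}.$$

Suppose all steps equal $h$. The point $X_k$ solves the previous proximal problem, which determines both $p_{t_k}(X_k)$ and its score. Substituting these values gives

$$\frac{p_{t_k}(X_k)\,e^{\langle\nabla\ln p_{t_k}(X_k),\xi_k\rangle}}{g_k(Y_k)}=\frac{g_{k+1}(Y_{k+1})}{g_k(Y_k)}\cdot\frac{\phi_h(\xi_k)}{\phi_h(Y_{k+1}-Y_k)}. \tag{4}$$

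The left side has conditional mean at most one. On the right, the first factor telescopes. The second compares the sampler's transition from $Y_{k+1}$ to $Y_k$ with the forward noising transition from $Y_k$ to $Y_{k+1}$. So the product over $k$ is a supermartingale and, up to its endpoint factors, a likelihood ratio of whole paths. Bounding its mean is a $\chi^2$ estimate. Appendix A carries this out.

**Remarks.** Lemma 1 is a shifted form of the centered version of Maurey's (1991) property $(\tau)$, which Artstein-Avidan et al. identified with the Santaló inequality. The new ingredient is its combination with (4). That identity requires following the noisy inputs $Y_k$, and it requires $X_k$ to be a global maximizer.

## 4 Convergence theory

Unless stated otherwise, the grid satisfies $\gamma_1\le\dots\le\gamma_N\le T/6$. The cost of the Gaussian initialization is

$$\iota=\frac{2M_2}{T}+\frac{4d\gamma_N^2}{T^2}.$$

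The upper bounds below are proved in Appendix A and the lower bounds in Appendix B.

### 4.1 Exact proximal maps

**Theorem 1.** *Let $p_0\in\mathcal P_L$, and let $q$ be the output law of (1).*

**(Uniform grid)** *If $\gamma_k\equiv h$, then*
$$D_2(q\|p_0)\le d\ln(1+Lh)+\iota .$$

**(General grid)** *For $1\le\alpha<2$,*
$$D_\alpha(q\|p_0)\le d\ln(1+L\gamma_1)+\frac{d}{4(2-\alpha)}\sum_{k=1}^{N-1}\ln^2\frac{\gamma_{k+1}}{\gamma_k}+\iota .$$

The constant $L$ enters only through the last step, $\gamma_1$. Intermediate steps are charged for changes in step size, however large the steps themselves are. On a uniform grid the bound is sharp, and it has no forward counterpart.

**Theorem 2.** *Fix $d\ge1$ and $L,h>0$. Let $q_N$ be the output law after $N$ steps of size $h$, with $T=Nh$.*

**(Backward)** *For the sampler (1) and every $\alpha\in[1,2]$,*
$$\sup_{p_0\in\mathcal P_L}\ \limsup_{N\to\infty}D_\alpha(q_N\|p_0)=d\ln(1+Lh).$$

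**(Forward)** *For Euler–Maruyama with exact scores and every $\alpha>1$, the same supremum is infinite.*

A geometric grid turns Theorem 1 into a step count.

**Corollary 1.** *Let $p_0\in\mathcal P_L$, $\kappa=1+LM_2/d$ and $0<\eta\le1$. There is a geometric grid with*
$$N=1+\Big\lceil\frac2\eta\ln^2\frac{32\kappa}{\eta^2}\Big\rceil$$
*steps on which $D_{3/2}(q\|p_0)\le\eta d$. In particular, $p_0(A)\le e^{-4\eta d}$ implies $q(A)\le e^{-\eta d}$.*

For data in $[-1,1]^d$ smoothed by $\phi_\delta$, we have $\kappa\le2+1/\delta$, so $N$ does not depend on $d$. Taking $\eta=\varepsilon/d$ gives $D_{3/2}\le\varepsilon$ in $O(d\varepsilon^{-1}\ln^2(2d\kappa/\varepsilon))$ steps.

To compare with score-based methods, call a sampler *explicit linear* if it computes

$$x_j=\sum_l c_{jl}z_l+\sum_{i<j}b_{ji}\nabla\ln p_{s_i}(x_i),\qquad j=0,\dots,N,$$

from finitely many independent standard Gaussians $z_l$ and returns $x_N$. The times $s_i\ge0$ and the scalar coefficients are fixed in advance. DDPM, DDIM, and the usual explicit multistep and Runge–Kutta solvers take this form after rescaling and unrolling. Let $C_0\ge1$ bound every $|b_{ji}|$ and every $(\sum_lc_{jl}^2)^{1/2}$.

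**Proposition 1.** *Let $u=(1,\dots,1)$ and $p_0=\frac12\mathcal N(u,I)+\frac12\mathcal N(-u,I)$. Every explicit linear sampler satisfies*
$$D_{3/2}(q\|p_0)\ge\tfrac12(\sqrt d-1)^2-3\ln(2C_0)-3N\ln(1+C_0d).$$

If $C_0$ is polynomial in $d$, reaching $D_{3/2}\le d/4$ on this target takes $\Omega(d/\ln d)$ score evaluations. By Corollary 1 with $\kappa=3$ and $\eta=1/4$, ProxDM reaches it with 432 proximal evaluations in every dimension.

**Comparison with earlier guarantees.** Fang et al. (2025) obtain $\mathrm{KL}(p_0\|q)\le\varepsilon$ in $\widetilde O(d/\sqrt\varepsilon)$ steps. They assume Lipschitz scores and Hessians along the whole forward process, and their step count is polynomial in these constants. Their rate in $\varepsilon$ is faster than ours, and neither result implies the other. Their divergence cannot be bounded over $\mathcal P_L$: it is infinite for the examples in Appendix B.1.

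For score-based samplers, $\widetilde O(d/\varepsilon)$ steps suffice in $\mathrm{KL}(p_0\|q)$ under weak assumptions (Conforti et al., 2023; Benton et al., 2024). Better dependence on accuracy is known in KL or total variation (Li and Yan, 2024; Jain and Zhang, 2025; Chen et al., 2026). These results control $q(A)$ up to an additive error. The closest work in our divergence is Liu et al. (2026), who prove Rényi bounds of every order for DDPM with a sub-Gaussian target and a Lipschitz score. Theorem 1 is limited to orders at most two, but it needs neither assumption and allows arbitrarily large steps. Proposition 1 shows that no analysis of DDPM with polynomially bounded coefficients can give Corollary 1. Zhang et al. (2026) analyze a different proximal sampler, in Wasserstein distance and under convexity.

### 4.2 Inexact proximal maps

Replace the $k$th proximal map in (1) by a Borel map $\Pi_k$. We measure its error by the gap in the proximal objective,

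$$\Delta_k=\ln g_k(Y_k)-\ln p_{t_{k-1}}(X_{k-1})+\frac{\|X_{k-1}-Y_k\|^2}{2\gamma_k}\ \ge0. \tag{5}$$

Thus $e^{-\Delta_k}$ is the posterior density at the prediction divided by its maximum. This density is what proximal matching maximizes as its bandwidth tends to zero (Fang et al., 2024).

A small gap does not ensure that $q$ has a density, so we also require that the last map does not collapse distances:

$$\|y-y'\|\le K\,\|\Pi_1(y)-\Pi_1(y')\|\qquad\text{for all }y,y'. \tag{6}$$

The exact map satisfies (6) with $K=1+L\gamma_1$ (Lemma 2). So does the gradient of any differentiable $1/K$-strongly convex function.

**Theorem 3.** *Let $p_0\in\mathcal P_L$ and assume (6). Expectations below are over the inexact sampler's trajectory.*

**(KL)**
$$\mathrm{KL}(q\|p_0)\le d\ln K+\frac d4\sum_{k=1}^{N-1}\ln^2\frac{\gamma_{k+1}}{\gamma_k}+\iota+\sum_{k=1}^N\mathbb E\Delta_k .$$

**(Rényi)** *If $\gamma_{k+1}/\gamma_k\le1+\omega\le9/8$ for all $k$, then for a universal constant $C$,*
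$$D_{3/2}(q\|p_0)\le d\ln K+CdN\omega^2+\iota+\tfrac12\ln\mathbb E\exp\Big(C\sum_{k=1}^N\Delta_k\Big).$$

### 4.3 The variance preserving samplers

Algorithm 1 of Fang et al. (2025), in the setting of their theory, uses the Ornstein–Uhlenbeck marginals

$$\pi_k=\mathrm{Law}\big(e^{-kh}X+\sqrt{1-e^{-2kh}}\,Z\big),\qquad X\sim p_0,\ Z\sim\mathcal N(0,I).$$

It starts from $\hat X_N\sim\mathcal N(0,I)$ and iterates

$$\hat Y_k=a\hat X_k+\sqrt b\,z_k,\qquad \hat X_{k-1}=\operatorname{prox}_{-\lambda\ln\pi_{k-1}}(\hat Y_k). \tag{7}$$

The hybrid variant has $(a,b,\lambda)=(1+h,\,2h,\,2h)$. The backward variant has $(a,b,\lambda)=\big(\frac1{1-h},\frac{2h}{(1-h)^2},\frac{2h}{1-h}\big)$.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $p_0=\mu*\phi_\delta$, where $0<\delta\le1$ and $\mu$ is any law supported in $\{\|x\|\le R\}$. If $T=Nh\ge1$ and $h(T+1/\delta)\le c$, then both variants satisfy*
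$$D_{3/2}(q\|p_0)\le C\,(d+R^2)\big[h(T+1/\delta)+e^{-2T}\big].$$

The condition on $h$ involves neither $d$ nor $R$. When $R^2=O(d)$, the error per coordinate is again independent of the dimension.

## 5 Conclusions and limitations

Choosing the global mode at each step gives ProxDM a multiplicative guarantee on rare events that the forward discretization lacks. On a uniform grid, the worst case is determined entirely by how much the last proximal map can contract volume.

The guarantee is one-sided: with $N\ll d$, it does not prevent the sampler from missing modes. The separation counts oracle calls, although a global proximal map may be harder to compute or learn than a score. It also leaves out score-based methods with nonlinear operations such as rejection steps. The gaps in Theorem 3 are measured along the sampler's trajectory, whose law may differ from the training distribution. Finally, we do not know the largest order $\alpha$ for which the formula in Theorem 2 holds.

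## Appendix A. A general bound and the proofs of the guarantees

Throughout, $C$ and the constants hidden in $\lesssim$ and $O(\cdot)$ are universal.

### A.1 The general bound

Let $p_0\in\mathcal P_L$, and take any grid with $N\ge2$. Consider a chain in which $Y_N$ has density $\nu$, $X_{k-1}=\Pi_k(Y_k)$ for all $k$, and

$$Y_k=X_k+\xi_k,\qquad \xi_k=e_k+\sqrt{v_k}\,z_k,\qquad k=N-1,\dots,1 .$$

Here $v_k>0$ is a constant and $e_k$ is a Borel function of $X_k$. Let $\psi_k=\phi_{v_k}(\cdot-e_k)$ be the density of $\xi_k$ given $Y_{k+1},\dots,Y_N$. With $\Delta_k$ as in (5), define

$$r_k=\nabla\ln p_{t_k}(X_k)-\frac{X_k-Y_{k+1}}{\gamma_{k+1}},\qquad B_k=\frac{\psi_k(\xi_k)^2\,e^{\Delta_{k+1}-\langle r_k,\xi_k\rangle}}{\phi_{\gamma_k}(\xi_k)\,\phi_{\gamma_{k+1}}(\xi_k)},\qquad B=e^{\Delta_1}\prod_{k=1}^{N-1}B_k .$$

**Proposition 2.** *Assume (6), and let $\mathcal I=D_2(\nu\|p_{t_{N-1}})$. For $1<\alpha<2$ and $\theta=\frac{\alpha-1}{2-\alpha}$,*
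$$D_\alpha(q\|p_0)\le d\ln K+\mathcal I+\tfrac1\theta\ln\mathbb EB^\theta .$$
*For $\alpha=1$, the bound holds with last term $\mathbb E\ln B$ if $\ln B$ is integrable. For $\alpha=2$, it holds without the last term if $B\equiv1$.*

*Proof.* Let $Q$ be the law of $(Y_1,\dots,Y_N)$. Its density is $\nu(y_N)\prod_{k<N}\psi_k(\xi_k)$. Let $P$ be the measure with density

$$p_0(\Pi_1(y_1))\prod_{k=1}^{N-1}\phi_{\gamma_{k+1}}(y_{k+1}-y_k),$$

and put $\Lambda=dQ/dP$.

*Reduction to paths.* By (6), $\Pi_1$ has a $K$-Lipschitz inverse on its range. It therefore pushes Lebesgue measure to at most $K^d$ times Lebesgue measure. Hence $P$ is finite, and its image under $y\mapsto\Pi_1(y_1)$ is at most $K^dp_0$. The image of $Q$ is $q$. Data processing, which also holds for a finite reference measure, gives

$$D_\alpha(q\|p_0)\le d\ln K+\tfrac1{\alpha-1}\ln\mathbb E\Lambda^{\alpha-1}. \tag{8}$$

When $\alpha=1$, the last term is $\mathbb E\ln\Lambda$.

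*The supermartingale.* Put

$$S_k=\frac{p_{t_k}(X_k)\,e^{\langle\nabla\ln p_{t_k}(X_k),\xi_k\rangle}}{g_k(Y_k)}\cdot\frac{\phi_{\gamma_k}(\xi_k)}{\psi_k(\xi_k)},\qquad S=\frac{\nu(Y_N)}{g_N(Y_N)}\prod_{k=1}^{N-1}S_k .$$

Lemma 1 with $f=p_{t_{k-1}}$ gives $\mathbb E[S_k\mid Y_{k+1},\dots,Y_N]\le1$. Since $g_N\ge p_{t_{N-1}}$, it follows that $\mathbb ES\le\int\nu^2/g_N\le e^{\mathcal I}$.

*Telescoping.* By (5),

$$p_{t_k}(X_k)=g_{k+1}(Y_{k+1})\exp\Big(\frac{\|X_k-Y_{k+1}\|^2}{2\gamma_{k+1}}-\Delta_{k+1}\Big). \tag{9}$$

Also, $\|X_k-Y_{k+1}\|^2+2\langle X_k-Y_{k+1},\xi_k\rangle=\|Y_k-Y_{k+1}\|^2-\|\xi_k\|^2$. Together with the definition of $r_k$, these identities give

$$S_kB_k=\frac{g_{k+1}(Y_{k+1})}{g_k(Y_k)}\cdot\frac{\psi_k(\xi_k)}{\phi_{\gamma_{k+1}}(Y_{k+1}-Y_k)} .$$

At $k=0$, (9) gives $p_0(X_0)\ge g_1(Y_1)e^{-\Delta_1}$. Multiplying over $k$, we obtain $\Lambda\le SB$.

For $1<\alpha<2$, Hölder's inequality gives $\mathbb E\Lambda^{\alpha-1}\le(\mathbb ES)^{\alpha-1}(\mathbb EB^\theta)^{2-\alpha}$. For $\alpha=1$, Jensen's inequality gives $\mathbb E\ln\Lambda\le\ln\mathbb ES+\mathbb E\ln B$. If $B\equiv1$, then $\mathbb E\Lambda\le\mathbb ES$. Substitute each bound into (8). ∎

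The next three lemmas control the three terms of Proposition 2. They are proved in Appendix C.

**Lemma 2.** *Every $p\in\mathcal P_L$ is bounded, so proximal points exist. If $x,x'$ are proximal points of $y,y'$ for $-\lambda\ln p$, then*
$$\|y-y'\|^2\le(1+\lambda L)\langle y-y',x-x'\rangle .$$

**Lemma 3.** *For $0<v<2t$,*
$$D_2(\phi_v\|p_t)\le\frac{M_2}{2t-v}-\frac d2\ln\big(1-(v/t-1)^2\big).$$

**Lemma 4.** *If the steps $\gamma_k$ are nondecreasing, then $\gamma_k\|r_k\|^2\le4\Delta_{k+1}$. If also $|v_k/\gamma_j-1|\le\omega\le1/8$ for all $k<N$ and $j\in\{k,k+1\}$, then*
$$\ln\mathbb EB\le CdN\omega^2+\tfrac12\ln\mathbb E\exp\Big(C\sum_{k\le N}\Delta_k+C\sum_{k<N}\frac{\|e_k\|^2}{\gamma_k}\Big).$$

### A.2 Proofs of Theorem 1 and Corollary 1

For (1), we have $e_k=0$, $v_k=\gamma_k$ and $\Delta_k=0$, and hence $r_k=0$. Lemma 2 gives (6) with $K=1+L\gamma_1$.

Apply Lemma 3 with $v=T+\gamma_N$ and $t=T-\gamma_N$. Here $2t-v\ge T/2$ and $0\le v/t-1\le2.4\gamma_N/T\le0.4$. The inequality $-\ln(1-x)\le x/(1-x)$ then gives $\mathcal I\le\iota$.

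Put $x_k=\ln(\gamma_{k+1}/\gamma_k)\ge0$ and $w_k=1-e^{-x_k}$. Then

$$B_k=\exp\big(dx_k/2-w_k\|z_k\|^2/2\big).$$

On a uniform grid $B\equiv1$, which proves the first claim. In general the $B_k$ are independent, and

$$\frac1\theta\ln\mathbb EB_k^\theta=\frac d2\Big(x_k-\frac{\ln(1+\theta w_k)}\theta\Big)\le\frac d2\Big(x_k-w_k+\frac{\theta w_k^2}2\Big)\le\frac{d(1+\theta)}4x_k^2 .$$

Similarly, $\mathbb E\ln B_k=\frac d2(x_k-w_k)\le dx_k^2/4$. Since $1+\theta=1/(2-\alpha)$, Proposition 2 proves the second claim. ∎

For the corollary, set $\ell=\ln(32\kappa/\eta^2)$, $x=\ell/(N-1)$ and $\gamma_k=\frac\eta{4L}e^{(k-1)x}$. Then $x\le\eta/(2\ell)$, so

$$\frac{\gamma_N}T=\frac{1-e^{-x}}{1-e^{-Nx}}\le\frac{32}{31}x\le\frac\eta6,\qquad T\ge\gamma_N\ge\frac{8M_2}{\eta d}.$$

At $\alpha=3/2$, the bound of Theorem 1 is the sum of $d\ln(1+\eta/4)$, $\frac{d\ell^2}{2(N-1)}$, $\frac{2M_2}T$ and $\frac{4d\gamma_N^2}{T^2}$. Each is at most $\eta d/4$. The statement about events follows from (2). ∎

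### A.3 Proof of Theorem 3

Again $e_k=0$, $v_k=\gamma_k$ and $\mathcal I\le\iota$. For the KL bound, we may assume $\sum_k\mathbb E\Delta_k<\infty$. Lemma 4 shows that $r_k$ is square integrable. It is independent of $z_k$, so $\mathbb E\langle r_k,\xi_k\rangle=0$. Thus $\ln B$ is integrable and

$$\mathbb E\ln B\le\sum_k\mathbb E\Delta_k+\frac d4\sum_kx_k^2 .$$

Apply Proposition 2 with $\alpha=1$. For the Rényi bound, apply it with $\alpha=3/2$, so that $\theta=1$, and use Lemma 4. ∎

### A.4 Proof of Theorem 4

Put $w=h(T+1/\delta)\le c$ and $\lambda_*=e^{2h}-1$. Both variants satisfy

$$a=1+\lambda/2,\qquad a^2+b\le(1+\lambda)^2,\qquad ae^{-h}=1+O(h^2),$$

and both $b/\lambda_*$ and $\lambda/\lambda_*$ equal $1+O(h)$.

*Change of scale.* Set $t_k=e^{2kh}-1$, $X_k=e^{kh}\hat X_k$ and $Y_k=e^{(k-1)h}\hat Y_k$. Dilating $\pi_k$ by $e^{kh}$ gives $p_{t_k}$. So (7) is a chain of the form in Section A.1, with

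$$\gamma_k=e^{2(k-1)h}\lambda_*,\qquad v_k=e^{2(k-1)h}b,\qquad e_k=(ae^{-h}-1)X_k .$$

The map $\Pi_k$ is the proximal map of $p_{t_{k-1}}$ with parameter $e^{2(k-1)h}\lambda$. We may take $K=1+\lambda/\delta$ and $\omega=O(h)$, so $d\ln K+dN\omega^2\lesssim dw$.

The variable $Y_N$ is a centered Gaussian with variance $v=e^{2(T-h)}(a^2+b)$ per coordinate. The ratio $v/t_{N-1}$ is $1+O(h+e^{-2T})$, and it lies in $[1,3/2]$ when $c$ is small. Lemma 3 gives $\mathcal I\lesssim(d+R^2)e^{-2T}+dh^2$. It remains to bound the exponential moment in Lemma 4.

*The gaps.* The law $\pi_k$ is a law supported in the ball of radius $R$, convolved with a Gaussian of variance $\sigma_k^2=1-(1-\delta)e^{-2kh}\le1$. By the first-order condition and Tweedie's formula, any proximal point $x$ of $y$ for $-\lambda'\ln\pi_{k-1}$ satisfies

$$x=\rho y+(1-\rho)m,\qquad \rho=\frac{\sigma_{k-1}^2}{\sigma_{k-1}^2+\lambda'},\qquad \|m\|\le R. \tag{10}$$

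Let $x_*$ be a proximal point of $\hat Y_k$ with $\lambda'=\lambda_*$. The gap (5) is invariant under the change of scale, and $\hat X_{k-1}$ is optimal for the parameter $\lambda$. Hence

$$\Delta_k\le\frac12\Big(\frac1\lambda-\frac1{\lambda_*}\Big)\Big(\|x_*-\hat Y_k\|^2-\|\hat X_{k-1}-\hat Y_k\|^2\Big)\lesssim\frac{h^2}{\sigma_{k-1}^4}\big(\|\hat Y_k\|^2+R^2\big).$$

Also, $\|e_k\|^2/\gamma_k\lesssim h^3\|\hat X_k\|^2$. Since $\sigma_k^2\gtrsim\min(1,\delta+kh)$, the weights satisfy $\sum_k(h^2\sigma_{k-1}^{-4}+h^3)\lesssim w$.

*The iterates.* Let $\rho_k,m_k$ be as in (10) with $\lambda'=\lambda$. Write $\hat X_k=G_k+H_k$, where $G_N=\hat X_N$, $H_N=0$ and

$$G_{k-1}=\rho_k(aG_k+\sqrt b\,z_k),\qquad H_{k-1}=a\rho_kH_k+(1-\rho_k)m_k .$$

The $\rho_k$ are deterministic and at most $1/(1+\lambda)$. By induction, $G_k$ is a centered isotropic Gaussian with variance at most one per coordinate. Moreover,

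$$1-a\rho_k=(1-\rho_k)(1-\sigma_{k-1}^2/2)\ge(1-\rho_k)/2,$$

so induction gives $\|H_k\|\le2R$. For small $c$, each $\hat X_k$ and $\hat Y_k$ is therefore the sum of such a Gaussian, with variance at most $2$, and a vector of norm at most $3R$.

List these iterates as $V_j$. The exponent in Lemma 4 is at most $CwR^2+\sum_j\beta_j\|V_j\|^2$, with deterministic weights $\beta_j\ge0$ of total $W\le Cw$. For small $c$, convexity gives

$$\mathbb E\,e^{\sum_j\beta_j\|V_j\|^2}\le\max_j\mathbb E\,e^{W\|V_j\|^2}\le e^{18WR^2}(1-8W)^{-d/2}\le e^{Cw(d+R^2)}.$$

Proposition 2 with $\alpha=3/2$ and Lemma 4 complete the proof. ∎

## Appendix B. Lower bounds

### B.1 Proof of Theorem 2, backward case

The upper bound follows from Theorem 1, since $\iota\to0$ as $N\to\infty$. For the lower bound, we add fine ripples to a wide Gaussian. Fix $0<a<L$ and $\epsilon>0$, and define a density on $\mathbb R$ by

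$$f(x)\propto\exp\Big(-\frac a2x^2-\frac{L-a}2\operatorname{dist}(x,\epsilon\mathbb Z)^2\Big).$$

The function $x^2-\operatorname{dist}(x,\epsilon\mathbb Z)^2=\max_{z\in\epsilon\mathbb Z}(2xz-z^2)$ is convex, so $p_0=f^{\otimes d}\in\mathcal P_L$.

Let $\Psi(x)=x^2/2-h\ln f(x)$. Let $E$ be the closed set of points that minimize $\Psi(x)-yx$ for some $y$. These are all the possible proximal points for $-h\ln f$. The midpoints between lattice points are concave kinks of $\Psi$, so they are not in $E$. Between consecutive midpoints, $\Psi'$ is affine with slope $1+Lh$, and

$$|\Psi'(x)-(1+ah)x|\le Lh\epsilon/2 .$$

On $E$ we have $y=\Psi'(x)$, which is nondecreasing by Lemma 2. The images under $\Psi'$ of the parts of $E$ in different cells thus overlap in null sets. For every bounded interval $J$, this gives

$$(1+Lh)\,|E\cap J|=|\Psi'(E\cap J)|\le(1+ah)|J|+Lh\epsilon .$$

As $\epsilon\to0$, the ratio $f/\phi_{1/a}$ tends to one uniformly. Partitioning $\mathbb R$ into intervals of length $\sqrt\epsilon$ and taking upper Riemann sums gives

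$$\limsup_{\epsilon\to0}\int_Ef\le\frac{1+ah}{1+Lh}.$$

The last proximal problem separates over coordinates, so $q_N(E^d)=1$ for every $N$. By data processing,

$$D_\alpha(q_N\|p_0)\ge\mathrm{KL}(q_N\|p_0)\ge-d\ln\int_Ef .$$

Let $\epsilon\to0$ and then $a\to0$. ∎

### B.2 Proofs for score-based samplers

We use the isoperimetric argument that Tanielian et al. (2020) and Salmona et al. (2022) applied to Lipschitz generators.

**Lemma 5.** *If $F$ is a real, odd, $\ell$-Lipschitz function of a standard Gaussian vector, with $\ell\ge1$, then $\mathbb P(|F|\le1)\ge1/(2\ell)$.*

Let $p_0=\frac12\mathcal N(Re,\delta I)+\frac12\mathcal N(-Re,\delta I)$, where $\|e\|=1$ and $R\ge1$. Its scores are odd, and with $\tau=\delta+t$,

$$\nabla^2\ln p_t(x)=-\frac I\tau+\frac{R^2}{\tau^2}\operatorname{sech}^2\Big(\frac{R\langle e,x\rangle}\tau\Big)ee^\top. \tag{11}$$

The slab $\{|\langle e,x\rangle|\le1\}$ has $p_0$-mass at most $e^{-(R-1)^2/2\delta}$. Suppose the $e$-coordinate of the output is an odd $\ell$-Lipschitz function of the Gaussian inputs, with $\ell\ge1$. Then Lemma 5 and (2) give

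$$D_\alpha(q\|p_0)\ge\frac{(R-1)^2}{2\delta}-\frac\alpha{\alpha-1}\ln(2\ell). \tag{12}$$

*Proof of Theorem 2, forward case.* Take $\delta=1/L$ and put $\tau_k=\delta+kh$. The $e$-coordinate evolves on its own. By (11), its $k$th drift map is Lipschitz with constant at most $\frac{\tau_{k-1}}{\tau_k}(1+hR^2/\tau_{k-1}^2)$. The composition of the maps $k,\dots,1$ is therefore $\Gamma\delta/\tau_k$-Lipschitz, where

$$\Gamma=\prod_{j\ge0}\Big(1+\frac{hR^2}{\tau_j^2}\Big)\le\Big(1+\frac{hR^2}{\delta^2}\Big)e^{\pi R/\sqrt h}.$$

Here we used $\prod_{j\ge1}(1+x^2/j^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$. As a function of all the standard Gaussian inputs, the output coordinate is odd, and its squared Lipschitz constant is at most

$$\Gamma^2\delta^2\Big(\frac T{\tau_N^2}+\sum_{j\ge0}\frac h{\tau_j^2}\Big)\le\Gamma^2(2\delta+h).$$

So $\ln\ell$ grows at most linearly in $R$, uniformly in $N$. The right side of (12) tends to infinity with $R$. ∎

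*Proof of Proposition 1.* Here $R=\sqrt d$ and $\delta=1$, so every score is $d$-Lipschitz by (11). Each $x_j$ is odd in the Gaussian inputs, and its Lipschitz constant satisfies $\ell_j\le C_0+C_0d\sum_{i<j}\ell_i$. Induction gives $\ell_N\le C_0(1+C_0d)^N$. Apply (12) with $\alpha=3/2$. ∎

## Appendix C. Proofs of the auxiliary lemmas

### C.1 Proof of Lemma 2: contraction of a proximal map

The convex function $\ln p+\frac L2\|\cdot\|^2$ has a subgradient at each $x$. So there is a vector $s$ with

$$\ln p(x+w)\ge\ln p(x)+\langle s,w\rangle-\tfrac L2\|w\|^2\qquad\text{for all }w.$$

Exponentiating and integrating over $w$ gives $p(x)\le(L/2\pi)^{d/2}$.

Put $K=1+\lambda L$ and $\Psi=\frac12\|\cdot\|^2-\lambda\ln p$. The same inequality reads

$$\Psi(v)\le\Psi(x)+\langle x-\lambda s,v-x\rangle+\tfrac K2\|v-x\|^2 .$$

If $x$ is a proximal point of $y$, then also $\Psi(v)\ge\Psi(x)+\langle y,v-x\rangle$ for all $v$. This forces $x-\lambda s=y$.

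Evaluate the upper bound at $x$ and the lower bound at $x'$ at the point $v=x-(y-y')/K$. This yields

$$\Psi(x')+\langle y',x-x'\rangle\le\Psi(x)-\frac{\|y-y'\|^2}{2K}.$$

Exchange the two pairs and add the inequalities. ∎

### C.2 Proof of Lemma 3: initialization

Let $X\sim p_0$ and $m=\mathbb EX$. Jensen's inequality gives $p_t(y)\ge\phi_t(y-m)e^{-\mathbb E\|X-m\|^2/2t}$. A Gaussian integral gives

$$\int\frac{\phi_v(y)^2}{\phi_t(y-m)}\,dy=\big(1-(v/t-1)^2\big)^{-d/2}\exp\frac{\|m\|^2}{2t-v}.$$

Combine these, using $2t\ge2t-v$ and $M_2=\|m\|^2+\mathbb E\|X-m\|^2$. ∎

### C.3 Proof of Lemma 4: perturbed steps

The function $x\mapsto\ln p_{t_k}(x)-\|x-Y_{k+1}\|^2/2\gamma_{k+1}$ has gradient $r_k$ at $X_k$. Its Hessian is at least $-(1/t_k+1/\gamma_{k+1})I\succeq-(2/\gamma_k)I$. Moving from $X_k$ by $\gamma_kr_k/2$ therefore increases it by at least $\gamma_k\|r_k\|^2/4$. No increase can exceed $\Delta_{k+1}$, which proves the first claim.

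For the second, put $u=v_k/\gamma_k-1$, $u'=v_k/\gamma_{k+1}-1$ and $\zeta=1/\gamma_k+1/\gamma_{k+1}$. Expanding the Gaussian densities gives

$$\ln B_k=-\frac d2\ln\big((1+u)(1+u')\big)+\frac{u+u'}2\|z_k\|^2+\langle b_k,z_k\rangle+c_k,$$

where

$$b_k=\sqrt{v_k}\,(\zeta e_k-r_k),\qquad c_k=\Delta_{k+1}+\tfrac\zeta2\|e_k\|^2-\langle r_k,e_k\rangle .$$

Both $b_k$ and $c_k$ are functions of $Y_{k+1}$. By the first claim, $\|b_k\|^2+|c_k|\lesssim\Delta_{k+1}+\|e_k\|^2/\gamma_k$. Integrating over $z_k$, the quantity $A_k=\ln\mathbb E[B_k^2\mid Y_{k+1},\dots,Y_N]$ equals

$$-d\ln\big((1+u)(1+u')\big)-\frac d2\ln\big(1-2(u+u')\big)+\frac{2\|b_k\|^2}{1-2(u+u')}+2c_k .$$

Here $1-2(u+u')\ge1/2$, and the terms linear in $u,u'$ cancel between the two logarithms. Hence

$$A_k\le C\big(d\omega^2+\Delta_{k+1}+\|e_k\|^2/\gamma_k\big).$$

Successive conditioning gives $\mathbb E\prod_kB_k^2e^{-A_k}=1$. By Cauchy–Schwarz, $\mathbb EB\le\big(\mathbb E\,e^{2\Delta_1+\sum_kA_k}\big)^{1/2}$, which proves the claim. ∎

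### C.4 Proof of Lemma 5: mass in the slab

Since $F$ is odd, the sets $\{F\le0\}$ and $\{F\ge0\}$ each have probability at least $1/2$. By the Gaussian isoperimetric inequality (Borell, 1975), their $1/\ell$-neighborhoods each have probability at least $\Phi(1/\ell)$, where $\Phi$ is the standard normal distribution function. On the intersection of these neighborhoods, $|F|\le1$. That intersection has probability at least $2\Phi(1/\ell)-1\ge1/(2\ell)$. ∎
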